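\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}

\title{Strategy Computation in Zero-Sum Asymmetric Repeated Games with Many States and Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum asymmetric repeated game, only one player knows which payoff matrix is in use. The linear programs (LPs) of Li and Shamma for these games are linear in the number of states but exponential in the horizon, while grid methods are exponential in the number of states. This paper gives LPs that compute $\eps$-security strategies for both players, for average or discounted payoffs in $[0,1]$, and whose sizes do not depend on the horizon or the discount rate. If the payoff matrices span a space of bounded dimension, for example if both action sets are fixed, the size is linear in the number of states and polynomial in $1/\eps$. If only the informed player's action set and $\eps$ are fixed, the size is linear in the numbers of states and of opposing actions. For arbitrary games it is quasi-polynomial, with exponent proportional to $\eps^{-2}$. We also prove two lower bounds. Approximating the finite stage value to inverse polynomial accuracy is PSPACE-hard even when the informed player has two actions. Under the exponential time hypothesis, the power $2$ in $\eps^{-2}$ cannot be lowered for arbitrary games.
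\end{abstract}

\section{Introduction}
In network defense, jamming and other contests, one side often knows the state of the system while the other can only watch what its opponent does. Such contests may last for many stages. They may also have many states, since a state lists the values of all uncertain parameters.

This paper studies the model of Aumann and Maschler \cite{AM}. A state $k\in K$ is drawn once and told to the informed player. A matrix game $M^k$ with action sets $A$ and $B$ is then repeated. Actions are public, and payoffs are hidden from the uninformed player.

Li and Shamma \cite{LS} showed that exact security strategies of the $N$-stage game solve LPs of size $O((|K|+|B|)|A|^{N+1})$. For the $\lambda$-discounted game they solve such an LP at every stage, and their error bound reaches $\eps$ at a horizon of order $\lambda^{-1}\ln(1/(\lambda\eps))$. Later work extended these LPs to richer models \cite{LLS,OL}, still indexing the variables by histories. A second line of work approximates the value function or the set of guaranteed payoff vectors \cite{KLW,HBKK}. The scheme of Kamble, Loiseau and Walrand \cite{KLW} uses a grid of about $(1/(\lambda\eps))^{|K|-1}$ points. It thus replaces the exponential dependence on the horizon by an exponential dependence on $|K|$.

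We first give a pair of LPs for arbitrary games (Theorem \ref{thm:tree}). For payoffs in $[0,1]$, they yield $\eps$-security strategies for the average or discounted payoff. Their size is at most
\[
(|K|+|B|)\min\Big\{2^{(|A|/\eps)^{O(|A|)}},\ |A|^{O(\eps^{-2}\ln(|K||B|))}\Big\}
\]
for every $N$ and $\lambda$. The first bound keeps the linear dependence on $|K|$ and $|B|$ obtained in \cite{LS} and removes the horizon. The second is related to known results on the limit of the value as $N\to\infty$. That limit is the optimum of a signaling problem, which has a quasi-polynomial approximation scheme \cite{CCD}, and it is approached at rate $\sqrt{\ln|K|/N}$ \cite{Ney}. Together with \cite{LS}, these facts already give a quasi-polynomial estimate of the $N$-stage value, though not the linear bound.

We then obtain a size polynomial in $1/\eps$, which is our main algorithmic result (Theorem \ref{thm:main}). If the matrices $M^k$ span a space of dimension $d$, then LPs of size
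\[
(|K|+|A||B|)\,(d/\eps)^{O(d)}
\]
suffice, again for every $N$ and $\lambda$. Since $d\le\min\{|K|,|A||B|\}$, this is a fully polynomial approximation scheme for fixed action sets and \emph{any number of states}. It also covers the case of fixed $|K|$ treated by grid methods. The LP tracks the conditional mean of the payoff matrix instead of the belief. Describing the value by such a martingale is due to Gensbittel \cite{Gen}, and relaxing martingale constraints on a grid is an idea of Guo and Ob\l\'oj \cite{GO}. We combine these into a single LP and recover the uninformed player's strategy from its dual.

Finally, we show what prevents further improvement. The polynomial dependence on $1/\eps$ does not extend to games in which only $A$ is fixed, unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem \ref{thm:pspace}). For arbitrary games, the power of $1/\eps$ in the exponent is optimal under the exponential time hypothesis, ETH (Theorem \ref{thm:eth}). The closest earlier lower bounds concern the signaling problem. It is NP-hard at inverse polynomial accuracy \cite{BCKS}, and it needs quasi-polynomial time at constant accuracy under ETH \cite{Rub}. Golowich \cite{Gol} recently proved conditional lower bounds with the same power of $1/\eps$ for Nash equilibria and free games. Our reductions do not use these results.

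Section II treats arbitrary games, and Section III treats games of bounded rank $d$. Section IV proves the lower bounds. Section V applies the results to network interdiction, and Section VI lists open problems.

\section{Finite Stage and $\lambda$-Discounted Asymmetric Repeated Games}

\noindent\textbf{Notation.} The set of probability distributions on a finite set $K$ is $\Delta(K)$. For vectors and matrices, $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle$ are taken entrywise. The row $a$ of a matrix $R$ is $R_{a,:}$, and $\val R=\max_x\min_y x^TRy$ is its value in mixed actions. The size of an LP is its number of variables and constraints.

\subsection{Setup}
A game consists of finite sets $K,A,B$, each with at least two elements, matrices $M^k\in[0,1]^{A\times B}$, and a prior $p\in\Delta(K)$ of full support. The state $k$ is drawn from $p$ and revealed to player 1 only. At each stage $t$, player 1 (she) and player 2 (he) simultaneously choose $a_t\in A$ and $b_t\in B$, and both actions are announced. Player 1 maximizes, and player 2 minimizes,
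\[
\E\sum_{t\ge1}\theta_tM^k_{a_t,b_t},\qquad \theta_1\ge\theta_2\ge\dots\ge0,\quad\sum_t\theta_t=1.
\]
The value is denoted by $V_\theta(p)$. The $N$-stage game has $\theta_t=1/N$ for $t\le N$, and its value $V_N(p)$ is the value in \cite{LS} divided by $N$. The $\lambda$-discounted game has $\theta_t=\lambda(1-\lambda)^{t-1}$ and value $V_\lambda(p)$.

An \emph{$\eps$-security strategy} guarantees the value up to $\eps$ against every strategy of the opponent. We take $1/\eps\ge2$ to be an integer. In statements about running time, all data are rational.

Write $M(q)=\sum_kq^kM^k$ for $q\in\Delta(K)$. When player 2 draws $b_t$ from $y_t\in\Delta(B)$, we may replace $M^k_{a_t,b_t}$ by $M^k_{a_t,:}y_t$ without changing the expected payoff.

\subsection{Stages of small weight}
Call $c\in\mathbb{R}^K$ \emph{enforceable} for $(M^k)$ if for each $x\in\Delta(A)$ there is a $y\in\Delta(B)$ with $x^TM^ky\le c^k$ for all $k$. Applying the minimax theorem to $x^TM(q)y-q^Tc$ for each fixed $x$ shows that this is equivalent to
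\begin{equation}\label{eq:enf}
\val M(q)\le q^Tc\qquad\forall q\in\Delta(K).
\end{equation}
The next lemma is Blackwell's approachability argument \cite{Bla}, carried out with exponential weights \cite{FS} on a rounded set of states.

\begin{lemma}\label{lem:tail}
Let $c$ be enforceable. Suppose that each $M^k$ is entrywise within $\eps$ of one of $n$ given matrices with entries in $[0,1]$. Let $m\ge\max\{1,2\eps^{-2}\ln n\}$, suppose that $\theta_t\le1/m$ for $t>t_0$, and put $r=\sum_{t>t_0}\theta_t$. By solving one matrix game per stage, player 2 can ensure
\[
\sum_{t>t_0}\theta_tM^k_{a_t,:}y_t\le rc^k+3\eps
\]
for every $k$ and every action sequence of player 1.
\end{lemma}
\begin{proof}
Assign to each $k$ a nearby matrix $\tilde M^{i(k)}$, and discard unused matrices. Put $\tilde c^i=\min\{1,\eps+\min_{k:i(k)=i}c^k\}$. By the definition of enforceability, $\tilde c$ has entries in $[0,1]$ and is enforceable for $(\tilde M^i)$.

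Let $e_t^i=\tilde M^i_{a_t,:}y_t-\tilde c^i\in[-1,1]$ and $\eta=\eps m$. At stage $t$, give index $i$ the weight $\exp(\eta\sum_{t_0<s<t}\theta_se_s^i)$, and normalize the weights to a distribution $q_t$. Player 2 plays an optimal $y_t$ in the matrix game $\tilde M(q_t)$. By (\ref{eq:enf}), $q_t^Te_t\le0$. By Hoeffding's lemma, the logarithm of the total weight therefore grows by at most $\eta^2\theta_t^2/2$. Since $\sum_{t>t_0}\theta_t^2\le1/m$,
\[
\sum_{t>t_0}\theta_te_t^i\le\frac{\ln n}{\eta}+\frac{\eta}{2m}\le\eps .
\]
Passing from $\tilde M^{i(k)}$ to $M^k$, and from $\tilde c^{i(k)}$ to $c^k$, costs at most $r\eps$ each.
\end{proof}

Because $\theta$ is nonincreasing, $t_0=m$ is always allowed. In Sections II and III we take $t_0=m$, so that $r=\sum_{t>m}\theta_t$. The exponentials need not be computed exactly: an error $\eps'$ in $\|\cdot\|_1$ in each $q_t$ adds at most $\eps'$ to the bound.

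\subsection{LP formulations of approximated security strategies}
We keep the first $m$ stages and replace all later ones by a single stage, in which player 1 announces a mixed action from a finite set $G$ and player 2 responds. Set
\begin{align*}
s&=\min\{|A|/\eps,\ \lceil\ln|B|/(2\eps^2)\rceil\},\\
G&=\{g\in\Delta(A): sg\text{ has integer entries}\},\\
n&=\min\{|K|,(1+1/\eps)^{|A||G|}\},\qquad m=\lceil2\eps^{-2}\ln n\rceil .
\end{align*}
For $h=(a_1,\dots,a_m)\in A^m$, write $h_t=(a_1,\dots,a_{t-1})$. The informed player's LP is
\begin{align}
\max_{z\ge0,\,v}\ &\sum_{t=1}^m\theta_t\sum_{h'\in A^{t-1}}v_{h'}+r\sum_{h,g}v_{h,g}\label{eq:P1}\\
\text{s.t. }&\sum_{h,g}z^k_{h,g}=p^k\quad\forall k,\nonumber\\
&\sum_{k,g}\sum_{h:h_t=h'}z^k_{h,g}M^k_{a_t,:}\ge v_{h'}\mathbf{1}^T\quad\forall t\le m,\ h'\in A^{t-1},\nonumber\\
&\sum_kz^k_{h,g}\,g^TM^k\ge v_{h,g}\mathbf{1}^T\quad\forall h\in A^m,\ g\in G.\nonumber
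\end{align}
The uninformed player's LP has variables $y_{h'},y_{h,g}\in\Delta(B)$ and $\ell\in\mathbb{R}^K$:
\begin{align}
\min_{y,\ell}\ &p^T\ell\label{eq:D1}\\
\text{s.t. }&\sum_{t=1}^m\theta_tM^k_{a_t,:}y_{h_t}+rg^TM^ky_{h,g}\le\ell^k\quad\forall k,h,g.\nonumber
\end{align}

\begin{theorem}\label{thm:tree}
LPs (\ref{eq:P1}) and (\ref{eq:D1}) have a common value $U$. Their solutions give a strategy of player 1 that guarantees $U$ and a strategy of player 2 that guarantees $U+4\eps$. In particular, both are $4\eps$-security strategies.
\end{theorem}
\begin{proof}
Multiply the left side of the constraint in (\ref{eq:D1}) by $z^k_{h,g}$ and sum, to obtain a bilinear function $F(z,y)$. The two LPs compute $\max_z\min_yF$ and $\min_y\max_zF$, so their values agree.

In state $k$, player 1 privately draws $(h,g)$ with probability $z^k_{h,g}/p^k$. She plays $h$ and afterwards draws her actions independently from $g$. For $t\le m$, the action $b_t$ is independent of $(k,a_t)$ given $h_t$, so the expected stage payoff is at least $\sum_{h'\in A^{t-1}}v_{h'}$. For $t>m$, the variables $k,a_t,b_t$ are independent given $(h,g)$, so it is at least $\sum_{h,g}v_{h,g}$. Hence she guarantees $U$.

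Player 2 plays $y_{h_t}$ for $t\le m$. Having seen $h$, he sets
\[
c^k=\eps+\max_{g\in G}g^TM^ky_{h,g}.
\]
We claim that for every $x\in\Delta(A)$ there is a random $g\in G$ with
\[
\E\max_b\big((x-g)^TM^k\big)_b\le\eps\qquad\forall k.
\]
If $s=|A|/\eps$, round $x$ to a $g\in G$ with $\|x-g\|_1\le\eps$. Otherwise, as in \cite{Alt}, let $g$ be the empirical distribution of $s$ samples from $x$. Hoeffding's maximal inequality then bounds the expectation by $\sqrt{\ln|B|/(2s)}\le\eps$.

The claim shows that $y=\E\,y_{h,g}$ satisfies $x^TM^ky\le c^k$ for all $k$. Thus $c$ is enforceable for the $A\times G$ matrices $\hat M^k_{a,g}=M^k_{a,:}y_{h,g}$, whose columns player 2 can play. There are at most $|K|$ of these matrices, and at most $(1+1/\eps)^{|A||G|}$ after their entries are rounded to multiples of $\eps$. Lemma \ref{lem:tail} therefore applies with our choice of $n$. By the constraint in (\ref{eq:D1}), the total payoff in state $k$ is at most $\ell^k+r\eps+3\eps$.
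\end{proof}

Both LPs have size $O((|K|+|B|)|A|^m|G|)$. From $|G|\le|A|^s$ and $n\le|K|$ we get $|A|^m|G|\le|A|^{O(\eps^{-2}\ln(|K||B|))}$. From $|G|\le(1+|A|/\eps)^{|A|}$ we get $m\le(|A|/\eps)^{O(|A|)}$, whatever $K$ and $B$ are. Replacing $\eps$ by $\eps/4$ gives the bounds stated in the introduction.

\section{Asymmetric Repeated Games of Bounded Rank}
The LPs of Section II still contain a tree of depth $m$. This section replaces the tree by a layered graph whose nodes approximate the conditional mean of the payoff matrix.

\subsection{Setup}
The \emph{rank} $d\ge1$ of the game is the dimension of the linear span of the matrices $M^k$. A \emph{$\delta$-net} is a finite subset of $[0,1]^{A\times B}$ that contains, for every $q\in\Delta(K)$, a matrix $[q]$ with $\|M(q)-[q]\|_\infty\le\delta$.

\begin{lemma}\label{lem:net}
If $1/\delta$ is an integer, a $\delta$-net with at most $(4d/\delta+1)^d$ elements can be listed in time polynomial in this number and the input length.
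\end{lemma}
\begin{proof}
Awerbuch and Kleinberg \cite{AK} show that, given finitely many vectors spanning a space of dimension $d$, one can find in polynomial time $d$ of them that represent all the others with coefficients in $[-2,2]$. Apply this to the $M^k$. Every $M(q)$ then has such a representation. List the combinations whose coefficients are multiples of $\delta/d$ in $[-2,2]$, and truncate their entries to $[0,1]$.
\end{proof}

For the rest of this section, put
\[
m=\lceil2\eps^{-2}d\ln(4d/\eps+1)\rceil,\qquad\delta=\eps/(2m),
\]
and let $\Q$ be the $\delta$-net of Lemma \ref{lem:net}. Using an $\eps$-net as the set of $n$ matrices, we see that Lemma \ref{lem:tail} applies with this $m$.

\subsection{The informed player}
For $t\le m$ and $Q,Q'\in\Q$, the variable $f_t(Q,a,Q')\ge0$ is the probability of being at node $Q$ at stage $t$, playing $a$, and moving to $Q'$. The variable $f_{m+1}(Q,k)\ge0$ couples the last node with the state. Abbreviate
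\[
w_t(Q)=\sum_{a,Q'}f_t(Q,a,Q'),\quad w_{m+1}(Q)=\sum_kf_{m+1}(Q,k).
\]
The informed player's LP is
\begin{equation}\label{eq:P2}
\max_{f\ge0,\,v}\ \sum_{t\le m}\sum_Qv_t(Q)+r\sum_Qw_{m+1}(Q)\val Q
\end{equation}
subject to the following constraints, for all $t\le m$, all nodes and all states:
\begin{align}
&\sum_{Q,a}f_t(Q,a,Q')=w_{t+1}(Q'),\label{eq:flow}\\
&\sum_Qf_{m+1}(Q,k)=p^k,\label{eq:prior}\\
&\Big\|\sum_{a,Q'}f_t(Q,a,Q')(Q'-Q)\Big\|_\infty\le2\delta w_t(Q),\label{eq:mart1}\\
&\Big\|\sum_kf_{m+1}(Q,k)(M^k-Q)\Big\|_\infty\le2\delta w_{m+1}(Q),\label{eq:mart2}\\
&\theta_t\sum_{a,Q'}f_t(Q,a,Q')Q'_{a,:}\ge v_t(Q)\mathbf{1}^T.\label{eq:pay}
\end{align}
The numbers $\val Q$ are computed in advance. The LP is bounded, and it is feasible because all mass may stay at $[p]$. Let $U$ now denote its value.

\begin{theorem}\label{thm:inf}
An optimal solution of (\ref{eq:P2})--(\ref{eq:pay}) gives a strategy of player 1 that guarantees $U-\eps$.
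\end{theorem}
\begin{proof}
Consider the Markov chain $Q_1,(a_1,Q_2),\dots,(a_m,Q_{m+1}),k$ with initial law $w_1$ and transition probabilities $f_t/w_t$. By (\ref{eq:flow}) and (\ref{eq:prior}), $Q_t$ has law $w_t$ and $k$ has law $p$. Player 1 privately samples a trajectory conditioned on ending in the true state, so the joint law of trajectory and state is that of the chain. She plays $a_1,\dots,a_m$, and afterwards draws independently from an optimal mixed action of the matrix game $Q_{m+1}$.

Let $\mathcal F_t$ be generated by $Q_1,a_1,\dots,a_{t-1},Q_t$. The Markov property, (\ref{eq:mart1}) and (\ref{eq:mart2}) give, by backward induction,
\[
\|\E[M^k\mid\mathcal F_t]-Q_t\|_\infty\le2\delta(m+2-t).
\]
For $t\ge2$ this is at most $\eps$.

For $t\le m$, the action $b_t$ is independent of the rest of the chain given $\mathcal F_t$. For every $b$, conditioning on $\mathcal F_{t+1}$ gives
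\[
\E[M^k_{a_t,b}\mid\mathcal F_t]\ge\E[(Q_{t+1})_{a_t,b}\mid Q_t]-\eps .
\]
By (\ref{eq:pay}), stage $t$ contributes at least $\sum_Qv_t(Q)-\theta_t\eps$. For $t>m$, the variables $k,a_t,b_t$ are independent given $\mathcal F_{m+1}$, so the expected stage payoff is at least $\E\val Q_{m+1}-\eps$. Summing over the stages proves the claim.
\end{proof}

\subsection{The uninformed player}
Attach multipliers $\phi_{t+1}(Q')$ to (\ref{eq:flow}), $\ell^k$ to (\ref{eq:prior}), $Z_t(Q)\in\mathbb{R}^{A\times B}$ to (\ref{eq:mart1})--(\ref{eq:mart2}), and $y_t(Q)\in\Delta(B)$ to (\ref{eq:pay}). Set $\phi_1\equiv0$ and
\[
\beta_{t,Q}(R)=\phi_t(Q)+\langle Z_t(Q),R-Q\rangle-2\delta\|Z_t(Q)\|_1 .
\]
Collecting the coefficients of $f$ in the Lagrangian gives the dual problem
\begin{align}
\min\ &p^T\ell\label{eq:D2}\\
\text{s.t. }&\beta_{t,Q}(Q')\ge\theta_tQ'_{a,:}y_t(Q)+\phi_{t+1}(Q'),\label{eq:d1}\\
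&\beta_{m+1,Q}(M^k)+\ell^k\ge r\val Q,\label{eq:d2}
\end{align}
for all $t\le m$ and all $Q,a,Q',k$. It becomes an LP when $Z$ is split into positive and negative parts, and its value is $U$.

Player 2 does not observe the chain of Theorem \ref{thm:inf}. He can nevertheless run a chain of his own on the same nodes.

\begin{theorem}\label{thm:uninf}
An optimal solution of (\ref{eq:D2})--(\ref{eq:d2}) gives a strategy of player 2 that guarantees $U+4\eps$.
\end{theorem}
\begin{proof}
Define $\alpha_t(Q)\in\mathbb{R}^K$ by
\[
\alpha_t^k(Q)=\beta_{t,Q}(M^k)+\delta\|Z_t(Q)\|_1+\ell^k .
\]
Fix $q\in\Delta(K)$. The function $\beta_{t,Q}$ is affine, and its values at $M(q)$ and $[q]$ differ by at most $\delta\|Z_t(Q)\|_1$. Therefore
\begin{align}
q^T\alpha_t([q])&\le\phi_t([q])+q^T\ell,\label{eq:a1}\\
q^T\alpha_t(Q)&\ge\beta_{t,Q}([q])+q^T\ell\qquad\forall Q.\label{eq:a2}
\end{align}
Combine (\ref{eq:a2}), then (\ref{eq:d1}) with $Q'=[q]$, then (\ref{eq:a1}) at $t+1$. For all $t\le m$, $Q$ and $a$, this gives
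\begin{equation}\label{eq:step}
q^T\alpha_t(Q)\ge\theta_t\big(M(q)_{a,:}y_t(Q)-\delta\big)+q^T\alpha_{t+1}([q]).
\end{equation}
Moreover, by (\ref{eq:d2}),
\begin{equation}\label{eq:last}
q^T\alpha_{m+1}([q])\ge r\val[q]\ge r(\val M(q)-\delta).
\end{equation}

Fix $t<m$, $Q$ and $a$. Inequality (\ref{eq:step}) provides a suitable next node for each $q$. By the minimax theorem, a single distribution $\kappa_t(\cdot|Q,a)\in\Delta(\Q)$ works for all states:
\begin{equation}\label{eq:kernel}
\begin{split}
\alpha_t^k(Q)\ge{}&\theta_t\big(M^k_{a,:}y_t(Q)-\delta\big)\\
&+\sum_{Q'}\kappa_t(Q'|Q,a)\,\alpha^k_{t+1}(Q')\qquad\forall k.
\end{split}
\end{equation}
It is found by solving these $|K|$ linear inequalities.

Player 2 starts at $Q_1=[p]$. At stage $t\le m$ he plays $y_t(Q_t)$, and if $t<m$ he then draws $Q_{t+1}$ from $\kappa_t(\cdot|Q_t,a_t)$. If $r>0$, he defines $c$ after stage $m$ by
\[
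r(c^k-\delta)=\alpha_m^k(Q_m)-\theta_m\big(M^k_{a_m,:}y_m(Q_m)-\delta\big).
\]
By (\ref{eq:step}) and (\ref{eq:last}), $c$ satisfies (\ref{eq:enf}), and he continues with the strategy of Lemma \ref{lem:tail}. If $r=0$, the same two inequalities, with $q$ concentrated on $k$, show that the right side above is nonnegative.

Inequality (\ref{eq:kernel}) holds for every action $a$, so it can be summed in expectation against any strategy of player 1, even one that observes $Q_t$. The expected payoff in state $k$ is thus at most $\alpha_1^k([p])+\delta+3\eps$. Finally, (\ref{eq:a1}) gives $p^T\alpha_1([p])\le p^T\ell=U$.
\end{proof}

\subsection{The performance and size of the LP formulations}
\begin{theorem}\label{thm:main}
Consider an asymmetric repeated game of rank $d$ with payoffs in $[0,1]$. For every horizon $N$ and every discount rate $\lambda$, $\eps$-security strategies of both players are obtained from a primal-dual pair of LPs of size
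\[
(|K|+|A||B|)\,(d/\eps)^{O(d)} .
\]
For bounded $d$, these LPs are constructed and solved in time polynomial in $1/\eps$ and the input length, with $N$ or $\lambda$ written in binary.
\end{theorem}
\begin{proof}
Theorems \ref{thm:inf} and \ref{thm:uninf} give $U-\eps\le V_\theta(p)\le U+4\eps$, so both strategies are $5\eps$-security strategies. The primal LP has $O(m|A||\Q|^2+|K||\Q|)$ variables and, apart from nonnegativity, $O(m|A||B||\Q|+|K|)$ constraints. Here $|\Q|\le(8dm/\eps+1)^d=(d/\eps)^{O(d)}$. The weights enter only through $\theta_1,\dots,\theta_m$ and $r$, which have polynomial bit length. Replace $\eps$ by $\eps/5$.
\end{proof}

The error here refers to the average payoff. For the total payoff used in \cite{LS}, an error $\eps$ is obtained by running the method with $\eps/N$. For fixed action sets, the size is then linear in $|K|$ and polynomial in $N/\eps$.

\section{Lower Bounds on Strategy Computation}
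The LPs above estimate the value along with the strategies. The lower bounds below apply to every method that does so.

\subsection{An informed player with two actions}
We use the following form of interactive proof. A \emph{protocol} has $T$ rounds and disjoint sets of positions $S_1=\{v_0\},S_2,\dots,S_{T+1}$. In round $t$, a prover at $v\in S_t$ picks a move $b$ from a set $B_v$. The sets $B_v$ are disjoint and may be empty. A fair coin $a_t\in\{0,1\}$ is then tossed publicly, and the position becomes $\nxt(b,a_t)\in S_{t+1}$. Positions record the last coin: $\nxt(b,a)=v$ implies $a=\chi(v)$ for a fixed bit $\chi(v)$.

A move of round $t$ may carry one \emph{assertion} $(s,e)$ with $s<t$, which states that $a_s=e$. The prover wins if he moves in all $T$ rounds and all his assertions are true. The next lemma is the proof system of Shamir \cite{Sha} and Shen \cite{She}, arranged to have few positions.

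\begin{lemma}\label{lem:protocol}
From a quantified 3-CNF formula one can construct in polynomial time an explicitly listed protocol with the following properties. If the formula is true, some deterministic prover wins for all coin sequences. If it is false, every prover wins with probability at most $1/2$.
\end{lemma}
\begin{proof}
Let the variables be $x_1,\dots,x_n$, and represent each clause by its multilinear polynomial. Starting from $P_0=1$, multiply by the clause polynomials one at a time. Then eliminate the quantifiers from the inside, using $P|_{x_j=0}P|_{x_j=1}$ for $\forall x_j$ and $1-(1-P|_{x_j=0})(1-P|_{x_j=1})$ for $\exists x_j$. After each multiplication or elimination, apply the $n$ operations $P\mapsto(1-x_j)P|_{x_j=0}+x_jP|_{x_j=1}$. This produces polynomials $P_0,\dots,P_I$ of degree at most two in each variable. The number $I$ is polynomial, and $P_I$ is the truth value of the formula. Work over a field of size $2^L\in[4I,8I)$.

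The protocol maintains a point $\rho$ and a claim $P_i(\rho)=c$, starting with $i=I$, $\rho=0$ and $c=1$. If operation $i$ multiplies by a clause polynomial $C$, the prover names $c'$ with $c'C(\rho)=c$, and the claim becomes $P_{i-1}(\rho)=c'$. Otherwise operation $i$ acts on some $x_j$. The prover then names a polynomial $\psi(x_j)$ of degree at most two, meant to be $P_{i-1}$ with the other variables fixed at $\rho$. Applying the operation to $\psi$ and evaluating at $\rho_j$ must give $c$. The next $L$ coins determine a new $\rho_j$, and the claim becomes $P_{i-1}(\rho)=\psi(\rho_j)$. A last round requires $c=1$ when $i=0$.

For a true formula, the honest prover always passes. A false claim becomes true only if a wrong $\psi$ agrees with the correct one at the new random point. Over all steps, this has probability at most $2I/2^L\le1/2$.

Each test uses at most three coordinates of $\rho$. Each coordinate is either $0$ or the string of coins from earlier rounds whose numbers are known in advance. So $\rho$ need not be stored: the prover supplies the required bits, one per round, as assertions. A position then consists of the round number and $O(L)$ further bits, and there are polynomially many positions and moves. Moves that fail a test are omitted.
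\end{proof}

\begin{theorem}\label{thm:pspace}
Computing $V_N(p)$ within $\eps$ is PSPACE-hard, even if $|A|=2$, the prior is uniform, and $N$ and $1/\eps$ are given in unary.
\end{theorem}
\begin{proof}
Take the protocol of Lemma \ref{lem:protocol}. Let $N=T$ and $A=\{0,1\}$. Let $B$ be the set of all moves, and let $B^t$ be the set of moves of round $t$. The states are a symbol $0$, the positions $v\in S_2\cup\dots\cup S_T$, and the triples $(t,s,e)$ with $1\le s<t\le T$ and $e\in\{0,1\}$. With $1[\cdot]$ denoting an indicator, the payoffs are
\begin{align*}
M^0_{a,b}&=\tfrac12\,1[b\in B^1],\\
M^v_{a,b}&=1[b\in B_v]-1[\nxt(b,a)=v],\\
M^{(t,s,e)}_{a,b}&=1[b\in B^t\text{ asserts }(s,e)]-1[b\in B^s,\ a=e].
\end{align*}
Rescaling them to $[0,1]$ only halves the gap found below.

Let $y$ range over the strategies of player 2 in which $y_t$ depends only on $a_1,\dots,a_{t-1}$. By \cite[Theorem 4]{LS},
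\[
T|K|\,V_T(p)=\min_y\sum_k\ell^k,\qquad\ell^k=\max_{a_1,\dots,a_T}\sum_{t}M^k_{a_t,:}y_t .
\]
If the formula is true, player 2 imitates the winning prover, treating the actions of player 1 as coins. Then $\ell^0=1/2$ and $\ell^k\le0$ for $k\ne0$, so the minimum is at most $1/2$.

Conversely, suppose that some $y$ has $\sum_k\ell^k\le1/2+\delta$, where $\delta=1/(50T^3)$. We show that the formula is true, which gives an inverse polynomial gap.

\emph{Step 1: the rounds are played almost in order.} For $k\neq0$, a constant action sequence removes the negative term of $M^k$. Hence $\ell^k\ge0$. Put $\mathcal E=\sum_{k\ne0}\ell^k$.

Fix any action sequence, and let $\mu_t(j)=\sum_{i\le j}y_i(B^t)$. Take $v\in S_{t+1}$ with $t<T$, and $0\le j<T$. Replacing $a_{j+1},\dots,a_T$ by $1-\chi(v)$ leaves $y_1,\dots,y_{j+1}$ unchanged. Evaluating state $v$ on the modified sequence gives
\begin{equation}\label{eq:cut}
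\sum_{i\le j+1}y_i(B_v)\le\ell^v+\sum_{i\le j}y_i\{b:\nxt(b,a_i)=v\}.
\end{equation}
Summing over $v\in S_{t+1}$, we get
\begin{equation}\label{eq:mu}
\mu_{t+1}(j+1)\le\mu_t(j)+\sum_{v\in S_{t+1}}\ell^v .
\end{equation}
The case $j=0$ yields $y_1(B^1)\ge1-\mathcal E$. Thus $\ell^0\ge(1-\mathcal E)/2$, and so $\mathcal E\le2\delta$. Also $\mu_1(T)\le2\ell^0\le1+2\delta$. Iterating (\ref{eq:mu}) now gives
\[
\mu_t(t-1)\le2\delta,\qquad\mu_t(T)\le1+4\delta\qquad\forall t\le T.
\]
The first $t$ stages carry total mass $t$. Rounds before $t$ account for at most $(t-1)(1+4\delta)$ of it. Each later round accounts for at most $2\delta$, as does round $t$ before stage $t$. Hence $y_t(B^t)\ge1-4T\delta$. With $\eta=8T\delta$, we conclude that
\begin{equation}\label{eq:order}
y_t(B^t)\ge1-\eta,\qquad\sum_{i\ne t}y_i(B^t)\le\eta .
\end{equation}

\emph{Step 2: a winning prover.} At position $v$ in round $t$, let the prover choose $b\in B_v$ with probability $y_t(b)/y_t(B_v)$. He gives up if $y_t(B_v)=0$. This rule uses only earlier coins. Condition on the whole coin sequence. Let $\pi_t(b)$ be the probability that he plays $b$ in round $t$, and put
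\[
D_t=\sum_{b\in B^t}(y_t(b)-\pi_t(b))^+ .
\]
Then $D_1=0$, and
\[
D_{t+1}=\sum_{v\in S_{t+1}}\big(y_{t+1}(B_v)-\pi_t\{b:\nxt(b,a_t)=v\}\big)^+ .
\]
By (\ref{eq:cut}) with $j=t$, we have $D_{t+1}\le D_t+\mathcal E+\mu_t(t-1)\le D_t+\eta$. So $D_t\le T\eta$.

If $a_s\ne e$, then state $(t,s,e)$ and (\ref{eq:order}) show that $y_t$ gives mass at most $\ell^{(t,s,e)}+\eta$ to the moves of $B^t$ asserting $(s,e)$. All false assertions of round $t$ therefore have $y_t$-mass at most $T\eta$. Hence the prover makes a move without a false assertion in round $t$ with probability at least $1-\eta-T\eta-D_t\ge1-3T\eta$. He wins with probability at least $1-24T^3\delta>1/2$, so the formula is true.
\end{proof}

\subsection{The dependence on the accuracy}
By the sparsification lemma \cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in deterministic time $2^{o(\nu)}$. We use the following consequence of Dinur's PCP theorem and the linear-size reductions to bounded-degree MAX-CUT.

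\begin{proposition}[\cite{Din,PY}]\label{prop:cut}
There are constants $\Lambda\ge1$ and $\gamma\in(0,1)$ with the following property. A 3-CNF formula with $\nu$ clauses can be mapped in polynomial time to a graph with $n\le\nu\log^{O(1)}\nu$ vertices and degrees at most $\Lambda$, together with a number $c\in[0,\Lambda n/2]$. The maximum cut is at least $c$ if the formula is satisfiable, and at most $c-\gamma n$ otherwise.
\end{proposition}

A direct encoding of a cut by a belief gives a payoff gap of order $1/n$. We raise it to nearly $1/\sqrt n$ by a Hadamard transform, a device also used for discrepancy in \cite{CNN}.

\begin{theorem}\label{thm:eth}
Assume ETH, and fix $\zeta\in(0,2)$ and $C>0$. No deterministic algorithm computes $V_N(p)$ within $\eps$, for all games with payoffs in $[0,1]$ and all $\eps$, in time $2^{O(\eps^{-2+\zeta}\log^CL)}$, where $L$ is the input length. The same holds for $V_\lambda(p)$.
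\end{theorem}
\begin{proof}
Take the graph of Proposition \ref{prop:cut}. By adding isolated vertices and decreasing $\gamma$, assume that $n=2^J\ge2$. Let $S$ be the Laplacian of the graph. It is positive semidefinite, so
\[
\mathrm{OPT}:=\max_{u,u'\in[-1,1]^n}u^TSu'
\]
is attained at some $u=u'=z\in\{\pm1\}^n$. It equals four times the maximum cut, and is at most $2\Lambda n$. Let $H$ be the symmetric $n\times n$ Sylvester--Hadamard matrix, so that $H^2=nI$. Put $\rho=1/\lceil8\Lambda\sqrt{nJ}\rceil$.

\emph{Choice of signs.} Call a diagonal sign matrix $D$ \emph{admissible} if $R=\rho HDSH$ satisfies $\|R\|_\infty\le1$. Let $D$ range over a $2J$-wise independent family of $n^{2J}$ sign patterns. Such a family is obtained by taking one bit of each value of the polynomials of degree less than $2J$ over the field of size $n$.

Every entry $X$ of $HDSH$ or $HDz$ is a linear combination of the $n$ signs, with coefficients at most $2\Lambda$ in absolute value. Hence $\E X^{2J}\le(8J\Lambda^2n)^J$, and $|X|>1/\rho$ has probability at most $8^{-J}=n^{-3}$. There are $n^2+n<n^3$ entries. So the family contains an admissible $D$ with
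\begin{equation}\label{eq:flat}
\rho\|HDz\|_\infty\le1 .
\end{equation}

\emph{The game.} For each admissible $D$, let $K=A=\{1,\dots,n\}\times\{\pm1\}$, with uniform prior. In state $(i,\omega)$ and row $(j,\omega')$, the $4n+1$ columns pay
\[
\omega\omega'R_{ij}-4c\rho^3,\qquad\rho\pm\omega(DH)_{li},\qquad\rho\pm\omega'H_{lj},
\]
where $l=1,\dots,n$. All payoffs lie in $[-2,2]$. For $q\in\Delta(K)$ and $x\in\Delta(A)$, put
\begin{gather*}
\xi_i=q^{(i,1)}-q^{(i,-1)},\qquad\xi'_j=x^{(j,1)}-x^{(j,-1)},\\
u=DH\xi/\rho,\qquad u'=H\xi'/\rho .
\end{gather*}
The smallest entry of $x^TM(q)$ is then
\begin{equation}\label{eq:min}
\min\big\{\rho^3(u^TSu'-4c),\ \rho(1-\|u\|_\infty),\ \rho(1-\|u'\|_\infty)\big\}.
\end{equation}

\emph{Satisfiable formulas.} Take $D$ satisfying (\ref{eq:flat}). Let $\xi=\rho HDz/n$ and $\xi'=\rho Hz/n$, so that $u=u'=z$. Since $\|\xi\|_\infty\le1/n$, the numbers $1/(2n)\pm\omega\xi_i/2$ define two beliefs $q_\pm$. They realize $\pm\xi$ and average to the prior. Since $\|\xi'\|_1\le\rho\sqrt n\le1$, there are mixed actions $x_\pm$ that realize $\pm\xi'$. Expression (\ref{eq:min}) is nonnegative for both pairs $(q_\pm,x_\pm)$. Player 1 draws a private signal with posteriors $q_\pm$ and plays the corresponding $x_\pm$ at every stage. Thus $V_\theta(p)\ge0$ for every $\theta$.

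\emph{Unsatisfiable formulas.} Put $\gamma'=\gamma/(3\Lambda)$. If $\|u\|_\infty$ or $\|u'\|_\infty$ is at least $1+\gamma'$, then (\ref{eq:min}) is at most $-\rho\gamma'$. Otherwise
\[
u^TSu'\le(1+3\gamma')\mathrm{OPT}\le4c-2\gamma n .
\]
Hence $\val M(q)\le-g$ for every admissible $D$ and every $q$, where
\[
g=\min\{\rho\gamma',2\gamma n\rho^3\}=\Theta(n^{-1/2}\log^{-3/2}n).
\]

\emph{Conclusion.} Rescale the payoffs by $M\mapsto(M+2)/4$. Put $\eps=1/\lceil24/g\rceil$ and $m=\lceil2\eps^{-2}\ln(2n)\rceil$, and take $N=m$ or $\lambda=1/m$. For a satisfiable formula, one of the games has value at least $1/2$. For an unsatisfiable formula, the constant vector $(1/2-6\eps)\mathbf 1$ is enforceable in every game. Lemma \ref{lem:tail} with $t_0=0$ then bounds every value by $1/2-3\eps$.

Estimates within $\eps$ for at most $n^{2J}$ games of polynomial size therefore decide satisfiability. The assumed algorithm would do so in time $2^{n^{1-\zeta/2}\log^{O(1)}n}=2^{o(\nu)}$, contrary to ETH.
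\end{proof}

\section{Case Study: Network Interdiction with Unknown Capacities}
In the interdiction game of \cite{LS}, a network uses one of two channels, and an attacker either blocks a channel at unit cost or observes. With capacities $c_1$ and $c_2$, the payoff matrix is
\[
\begin{pmatrix}1&1+c_1&c_1\\1+c_2&1&c_2\end{pmatrix}.
\]
Li and Shamma consider the two states $(c_1,c_2)=(3,1)$ and $(1,3)$. Suppose instead that the pair is drawn from an arbitrary finite subset of $[0,3]^2$, and divide the payoffs by $4$. With ten levels per channel there are $100$ states, so a belief grid has dimension $99$. The history-based LP has $2^N$ branches for each state.

The rank, however, is at most $3$. Every $M(q)$ has the form above with the mean capacities in place of $c_1$ and $c_2$, so a planar grid of $O(\delta^{-2})$ points is a $\delta$-net. The proofs in Section III use only the net property and the condition on $m$ in Lemma \ref{lem:tail}. We may therefore take $m=O(\eps^{-2}\ln(1/\eps))$ and $|\Q|=O(m^2/\eps^2)$. Up to factors logarithmic in $1/\eps$, the LP has size $O(\eps^{-14}+|K|\eps^{-6})$ for every prior, horizon and discount rate. These worst-case exponents are large, and we have not tested the method numerically.

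\section{Future Work}
Theorem \ref{thm:main} gives a fully polynomial scheme when both action sets are fixed. Theorem \ref{thm:pspace} excludes one when only $A$ is fixed, unless $\mathrm{P}=\mathrm{PSPACE}$. We do not know whether one exists when only $B$ is fixed. It also remains to determine the best power of $1/\eps$ in the exponent when $|A|=2$, and to reduce the polynomial degrees in Theorem \ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{LS} L. Li and J. S. Shamma, ``Efficient strategy computation in zero-sum asymmetric repeated games,'' arXiv:1703.01952.
\bibitem{LLS} L. Li, C. Langbort, and J. S. Shamma, ``An LP approach for solving two-player zero-sum repeated Bayesian games,'' arXiv:1703.01957.
\bibitem{OL} N. N. Orpa and L. Li, ``LP formulations of sufficient statistic based strategies in finite horizon two-player zero-sum stochastic Bayesian games,'' arXiv:2008.10187.
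\bibitem{KLW} V. Kamble, P. Loiseau, and J. Walrand, ``An approximate dynamic programming approach to repeated games with vector losses,'' arXiv:1603.04981.
\bibitem{HBKK} K. Hor\'ak, B. Bo\v{s}ansk\'y, V. Kova\v{r}\'ik, and C. Kiekintveld, ``Solving zero-sum one-sided partially observable stochastic games,'' arXiv:2010.11243.
\bibitem{CCD} Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng, ``Mixture selection, mechanism design, and signaling,'' in \emph{Proc. FOCS}, 2015.
\bibitem{Ney} A. Neyman, ``The maximal variation of martingales of probabilities and repeated games with incomplete information,'' arXiv:1208.3164.
\bibitem{Gen} F. Gensbittel, ``Extensions of the Cav(u) theorem for repeated games with incomplete information on one side,'' \emph{Math. Oper. Res.}, vol. 40, pp. 80--104, 2015.
\bibitem{GO} G. Guo and J. Ob\l\'oj, ``Computational methods for martingale optimal transport problems,'' \emph{Ann. Appl. Probab.}, vol. 29, 2019.
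\bibitem{BCKS} U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy, ``Hardness results for signaling in Bayesian zero-sum and network routing games,'' arXiv:1512.03543.
\bibitem{Rub} A. Rubinstein, ``Honest signaling in zero-sum games is hard, and lying is even harder,'' arXiv:1510.04991.
\bibitem{Gol} N. Golowich, ``The fine-grained complexity of approximate Nash equilibrium and free games,'' arXiv:2609.07136.
\bibitem{Bla} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.
\bibitem{FS} Y. Freund and R. E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games Econ. Behav.}, vol. 29, 1999.
\bibitem{Alt} I. Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra Appl.}, vol. 199, 1994.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
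\bibitem{Sha} A. Shamir, ``IP = PSPACE,'' \emph{J. ACM}, vol. 39, 1992.
\bibitem{She} A. Shen, ``IP = PSPACE: Simplified proof,'' \emph{J. ACM}, vol. 39, 1992.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{Din} I. Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol. 54, 2007.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.
\bibitem{CNN} M. Charikar, A. Newman, and A. Nikolov, ``Tight hardness results for minimizing discrepancy,'' in \emph{Proc. SODA}, 2011.
\end{thebibliography}

\end{document}
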